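# Capacity Sizing in Parallel Any-Scale Queues with Service Abandonment via an Exact Birth–Death Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide a Poisson stream of resources among parallel queues whose customers may abandon until their service ends. Each queue has renewal arrivals, and its exponential service rate is chosen from a compact interval of positive numbers. For smooth inter-arrival distributions and bounded patience, Li and Mehrotra (2023a) obtain an $\varepsilon$-optimal allocation from $O(1/\varepsilon)$ Markov chains per queue, one for each interpolation knot, with $O(1/\varepsilon)$ states each.

We show that, for bounded patience and any inter-arrival distribution, the stationary offered waiting time is a mixture of laws that do not depend on the service rate. The weights are the stationary probabilities of a birth–death chain. Hence one chain per queue, with $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ states, suffices. If the performance functions have two bounded derivatives in the rate, $O(\varepsilon^{-1/2})$ knots suffice. Unbounded patience needs $O(\log(1/\varepsilon))$ states, for performance functions of bounded variation up to a linear term.

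For a fixed number of queues and the usual measures based on offered sojourn time, an $\varepsilon$-optimal allocation can be computed in $O(\varepsilon^{-1}\log^7(1/\varepsilon))$ real-number operations for arbitrary distributions. This is optimal up to the logarithmic factor among deterministic algorithms that use point evaluations of the distributions. For piecewise analytic data the count is polylogarithmic in $1/\varepsilon$.

## 1. Introduction

A transplant waitlist can lose a patient at any moment, even one who is first in line for the next organ. Many waitlists are also too small to be described well by fluid or diffusion limits. Deciding how many organs each list should receive therefore calls for steady-state measures that are accurate at every scale and at every candidate allocation rate. This paper asks how much computation that requires.

### 1.1. Modeling Framework and the Existing Guarantee

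Li and Mehrotra (2023a) model each waitlist as a GI/MI/1+GI$_S$ queue. Arrivals are renewal, service is exponential and first-come-first-served, and a customer leaves when her patience expires, whether or not service has begun. The service rates are chosen to minimize a linear function of steady-state measures under linear side constraints.

Their algorithm discretizes the offered waiting time, solves a finite Markov chain at each of several service rates (the knots), and interpolates linearly. Their Theorems 1 and 4 show that it is consistent and that $O(1/\varepsilon)$ states and $O(1/\varepsilon)$ knots give an $\varepsilon$-optimal solution. Both theorems require bounded patience and an inter-arrival distribution function with two bounded derivatives. The constants come from a compactness argument. At these parameter values, the algorithm forms on the order of $\varepsilon^{-3}$ transition probabilities per queue before optimization begins.

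### 1.2. Contributions

**An exact representation for all service rates at once.** For bounded patience, we write the stationary law as $\sum_n v_n(\mu)\nu_n$, where $v_n(\mu)$ is proportional to $z_n\mu^n$. Neither the laws $\nu_n$ nor the positive numbers $z_n$ depend on the service rate $\mu$, and $z_n$ decays factorially (Lemma 1). The inter-arrival and patience distributions need no smoothness.

**Exponentially fewer states under weaker assumptions.** For bounded patience, one chain per queue with $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ states gives an $\varepsilon$-optimal solution, with no interpolation. This covers every instance treated by Li and Mehrotra (2023a). For unbounded patience, $O(\log(1/\varepsilon))$ states suffice under a variation condition on the performance functions. If a piecewise linear program is preferred, $O(\varepsilon^{-1/2})$ knots suffice for bounded patience and performance functions with two bounded derivatives in $\mu$. The bounds are explicit (Theorem 1).

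**Total computational cost.** The laws $\nu_n$ must themselves be computed, so we also count all operations, including the final optimization. For a fixed number of queues and measures based on the offered sojourn time, the total is $O(\varepsilon^{-1}\log^7(1/\varepsilon))$ for arbitrary distributions. It is polylogarithmic for piecewise analytic data, such as the exponential mixtures fitted in the liver study of Li and Mehrotra (2023a) (Theorem 2).

**Lower bounds.** For bounded patience, the number of states is optimal in the worst case, including its leading constant, among approximations by mixtures of rate-independent laws. The order $\varepsilon^{-1/2}$ is optimal for uniform piecewise linear approximation. A deterministic algorithm needs $\Omega(1/\varepsilon)$ point evaluations of a general patience distribution (Theorem 3).

### 1.3. Literature Review

The optimization model, the notion of $\varepsilon$-optimality, and the reduction to uniform approximation of the constraints are due to Li and Mehrotra (2023a). They build on the finite approximation of Li and Mehrotra (2023b). We know of no better guarantee for this problem. Other approaches to queues with abandonment include diffusion approximations (Ward and Glynn 2005, Huang and Gurvich 2018) and robust queueing (You 2026). These do not offer arbitrary precision for a fixed queue.

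Existence of a steady state under impatience is classical; see Daley (1965), Baccelli et al. (1984) and Moyal (2008). Movaghar (2006) gives exact formulas for Markovian arrivals with abandonment until the end of service. The closest exact analysis that we know for renewal arrivals is that of Bae and Kim (2010). They treat the G/M/1 queue with constant patience through its duality with the M/G/1 queue. Our dual process is of the kind studied by Siegmund (1976) and Asmussen and Sigman (1996).

Series with nonnegative terms are well known for models with Poisson input (Beneš 1957, Harrison and Resnick 1976). Inoue and Takine (2015) interpret such a series probabilistically for the M/G/1+G queue. Our series is a counterpart for renewal arrivals, expanded in the decision variable $\mu$.

We also use four standard tools: the adaptive bisection argument of Birman and Solomjak (1967), the fast convolution method of Hairer et al. (1985), the adversary argument of Kiefer (1957), and the decision procedure of Renegar (1992).

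### 1.4. Organization and Basic Notation

Section 2 formulates the model and Section 3 gives the algorithm. Section 4 contains the main theorem. Section 5 treats computational cost and lower bounds, and Section 6 concludes. Appendices A and B contain preliminaries and the remaining proofs.

We write $\ell_\varepsilon=\log(1/\varepsilon)$, $[x]_+=\max\{x,0\}$ and $\bar G=1-G$. Asymptotic notation refers to $\varepsilon\to0$ with the instance fixed. The *tail* of a law on $\mathbb R_+$ maps $x$ to the mass of $(x,\infty)$. Total variation is denoted by $V$. If two laws $\pi_1,\pi_2$ on an interval have tails $u_1,u_2$, and $V(f)$ is taken over that interval, then

$$\Big|\int f\,d\pi_1-\int f\,d\pi_2\Big|\le V(f)\,\|u_1-u_2\|_\infty. \tag{1}$$

## 2. Model Formulation

There are $K$ queues. Queue $k$ has inter-arrival distribution $A_k$, patience distribution $G_k$, and service rate $\mu_k\in I=[\mu_{\min},\mu_{\max}]$, where $0<\mu_{\min}<\mu_{\max}$. Throughout, these times are finite and nonnegative, and $A_k(0)<1$. We drop the index $k$ when discussing one queue.

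### 2.1. Markov Chain Representation

Let $t_j\sim A$, $y_j\sim G$ and $s_j\sim\mathrm{Exp}(\mu)$ be independent, with generic copies $t,y,s$. The offered waiting times satisfy

$$\xi_{j+1}=\big[\min\{\xi_j+s_j,\max\{\xi_j,y_j\}\}-t_{j+1}\big]_+. \tag{2}$$

The offered sojourn time is $W=\xi+s$.

Put $S_0=0$ and $S_j=t_1+\dots+t_j$. For $x\ge0$ and bounded Borel $u$, define

$$D_x=\inf\{S_j: j\ge1,\ y_j>x+S_j\},\qquad \mathcal Tu(x)=\mathbb E\,u(x+D_x),\qquad \mathcal Au(x)=\mathbb E\,u(x+t).$$

Here $\inf\emptyset=\infty$, and $u(\infty)=0$ unless stated otherwise. When a tagged customer has age $x$, the variable $x+D_x$ describes the age of her nearest predecessor whose patience has not expired. The operator $\mathcal T$ is positive, has supremum norm at most one, and does not depend on $\mu$. It has two further properties.

**(T1)** If $u$ is nonnegative, nonincreasing and right-continuous, then so is $\mathcal Tu$, and $\mathcal Tu\le u$. Indeed, on each sample path $D_x$ is nondecreasing in $x$ and locally constant to the right.

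**(T2)** If $u$ tends to zero at infinity, then $q=\mathcal Tu$ is the only bounded solution tending to zero of

$$q=\mathcal A(Gq+\bar Gu).$$

Conditioning on $(t_1,y_1)$ shows that $\mathcal Tu$ is a solution. The difference $\Delta$ of two solutions satisfies $|\Delta(x)|\le\mathbb E|\Delta(x+S_j)|$ for every $j$, and $S_j\to\infty$ almost surely.

**Proposition 1.** *If $\xi$ has tail $Q$, then the tail of $\xi+s$ is the unique continuous solution of*

$$H(x)=1-\mu\int_0^x(H-Q). \tag{3}$$

*The law of $\xi$ is stationary for (2) if and only if $Q=\mathcal TH$.*

*Proof.* Equation (3) is equivalent to $H(x)=e^{-\mu x}+\int_0^x\mu e^{-\mu(x-c)}Q(c)\,dc$, which is the tail of $\xi+s$.

If $y>x$, the minimum in (2) exceeds $x$ exactly when $\xi+s>x$. If $y\le x$, it does so exactly when $\xi>x$. Its tail is therefore $GQ+\bar GH$, and the next offered waiting time has tail $\mathcal A(GQ+\bar GH)$. Now apply (T2). ∎

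### 2.2. Performance Measures and Capacity Sizing

Let $\pi_k(\mu)$ be the stationary law of queue $k$, which exists and is unique by Lemma 2. Given performance functions $g_{k,l}$ for $l=1,\dots,L$, put

$$\Phi_{k,l}(\mu)=\int g_{k,l}(\xi,\mu)\,\pi_k(\mu)(d\xi).$$

The capacity sizing problem is

$$\min_{\boldsymbol\mu\in I^K,\ \mathbf w\in\mathbb R^{K\times L}}\ \mathbf p^{\mathsf T}\mathbf w\quad\text{s.t.}\quad \Phi_{k,l}(\mu_k)\le w_{k,l}\ \text{ for all }k,l,\qquad \mathbf M\mathbf w\le\mathbf d. \tag{P}$$

We assume throughout that (P) has an optimal solution $(\boldsymbol\mu^*,\mathbf w^*)$.

We call $\Phi$ a *sojourn measure* if $\Phi(\mu)=\mathbb Ef(W)$, where $f(x)=\beta x+f^0(x)$ and $V(f^0)<\infty$. This corresponds to $g(\xi,\mu)=\int_0^\infty f(\xi+s)\mu e^{-\mu s}ds$. The five examples of Li and Mehrotra (2023a) have this form:

- mean offered sojourn time, with $f(x)=x$;
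- abandonment probability, with $f=G$;
- probability of exceeding a threshold $c$, with $f(x)=\mathbf 1\{x>c\}$;
- mean queue length at arrival rate $\lambda$, with $f(x)=\lambda\,\mathbb E\min\{y,x\}$, provided $\mathbb Ey<\infty$;
- quality-adjusted life years, with $f=\bar Gh$, provided the gain function $h$ has bounded variation.

Budgets on the rates can be expressed through $g=\pm\mu$.

## 3. Solution using Birth–Death and Piecewise Linear Approximation

### 3.1. Birth–Death Chain Approximation

Fix a horizon $b>0$ and put $\Lambda=\mu_{\max}b$. Define

$$H_0=\mathbf 1_{[0,b)},\qquad h_n=H_n-\mathcal TH_n,\qquad H_{n+1}(x)=\int_x^\infty h_n,\qquad z_n=H_n(0). \tag{4}$$

Lemma 1 shows that $z_n>0$ and that $\mathcal TH_n/z_n$ is the tail of a law $\nu_n$ on $[0,b]$. None of these objects depends on $\mu$.

Consider the birth–death chain on $\{0,\dots,J-1\}$ with birth rate $\mu$ and with death rate $z_{n-1}/z_n$ in state $n\ge1$. Its stationary probabilities are

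$$v_n^J(\mu)=\frac{z_n\mu^n}{Z_J(\mu)},\qquad Z_J(\mu)=\sum_{n<J}z_n\mu^n.$$

The state $n$ is an auxiliary index, not the queue length. For $J=\infty$ we write $v_n$ and $Z$. We approximate $\Phi$ by

$$\phi(\mu)=\sum_{n<J}v_n^J(\mu)\,c_n(\mu),\qquad c_n(\mu)=\int g(\xi,\mu)\,\nu_n(d\xi). \tag{5}$$

### 3.2. Piecewise Linear Approximation of Constraints

Formula (5) is available at every $\mu$, so interpolation is optional. To obtain a piecewise linear program, define

$$m(\mu)=\sum_{n<J}n\,v^J_n(\mu),\qquad \omega(\mu)=m(\mu)-\frac{\mu_{\min}}{\mu}.$$

Given a constant $C$, start from $I$ and bisect each interval $[\alpha,\alpha']$ for which

$$C\,\frac{\alpha'-\alpha}{\mu_{\min}}\,\big(\omega(\alpha')-\omega(\alpha)\big)>\frac{\varepsilon}{4}. \tag{6}$$

Continue until no such interval remains. The endpoints of the final intervals are the knots.

### 3.3. Summary of Approximation Algorithm

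For functions $\phi_{k,l}$ and $\gamma>0$, let $(\mathrm P_\gamma)$ denote problem (P) with its first constraints replaced by $\phi_{k,l}(\mu_k)\le w_{k,l}+\gamma$.

> **Algorithm 1.** Input: $\varepsilon>0$ and parameters $(b,J,C)$ for each queue.
>
> *Step 1.* For each queue, obtain $z_n$ and $\nu_n$ for $n<J$ from (4).
>
> *Step 2.* Form the functions (5). In the *piecewise linear version*, replace them by their linear interpolants at the knots given by (6).
>
> *Step 3.* Return an optimal solution of $(\mathrm P_{\varepsilon/2})$.

## 4. Main Results

**Definition 1 (Li and Mehrotra 2023a).** A pair $(\boldsymbol\mu,\mathbf w)$ with $\boldsymbol\mu\in I^K$ is *$\varepsilon$-optimal* if $\mathbf p^{\mathsf T}\mathbf w\le\mathbf p^{\mathsf T}\mathbf w^*$, $\mathbf M\mathbf w\le\mathbf d$, and $\Phi_{k,l}(\mu_k)\le w_{k,l}+\varepsilon$ for all $k,l$.

**Assumption 1 (distributions).** Inter-arrival and patience times are finite and nonnegative, and $A_k(0)<1$.

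**Assumption 2 (performance functions).** Each performance function has the form $g(\xi,\mu)=\beta\xi+g^0(\xi,\mu)$, where $g^0$ is bounded on $\mathbb R_+\times I$, Borel in $\xi$ and continuous in $\mu$. If the queue has unbounded patience, then also $V^0:=\sup_{\mu\in I}V(g^0(\cdot,\mu))<\infty$.

**Assumption 3 (for interpolation only).** Each performance function is twice continuously differentiable in $\mu$, with both derivatives bounded on $\mathbb R_+\times I$.

Sojourn measures and $g=\pm\mu$ satisfy Assumptions 2 and 3.

For each queue, let $\theta=\mu_{\min}/2$ and $\hat a=\mathbb Ee^{-\theta t}<1$. Fix $x_0\ge0$ with $\bar G(x_0)\le(1-\hat a)/2$. Choose the parameters as follows.

- **Horizon.** If patience is bounded, fix $b>0$ with $G(b)=1$. Otherwise let $b\ge x_0$ be the least positive integer such that, for each performance function of the queue,
$$\big(V^0+|\beta|(b+1/\theta)\big)e^{-\theta(b-x_0)}\le\varepsilon/8. \tag{7}$$
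- **Bound.** Let $C\ge1$ be the least number that bounds $|g|$ on $[0,b]\times I$ for all these functions. In the piecewise linear version it must also bound $\mu|\partial_\mu g|$ and $\mu^2|\partial^2_\mu g|$.
- **States.** Let $J\ge e\Lambda$ be the least integer with $(e\Lambda/J)^J\le\varepsilon/(16C)$.

### 4.1. Consistency and Convergence Rate

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, let $0<\varepsilon<1$, and choose the parameters as above.*

*(i) Algorithm 1 without interpolation returns an $\varepsilon$-optimal solution of (P). It uses one chain per queue, with*

$$J\le\big\lceil\max\{e^2\Lambda,\ \log(16C/\varepsilon)\}\big\rceil.$$

*For bounded patience,*

$$J=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*For unbounded patience, $J=O(\log(1/\varepsilon))$.*

*(ii) If Assumption 3 also holds, the same conclusions hold for the piecewise linear version. Its number of knots per queue is at most*

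$$2+8\sqrt{\frac{C\,(1+e\Lambda)\,\mu_{\max}}{\mu_{\min}\,\varepsilon}}.$$

*This is $O(\varepsilon^{-1/2})$ for bounded patience and $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ otherwise.*

For bounded patience, a given $C$ and a given patience bound $b$, these bounds are uniform over $A$ and $G$.

The proof separates three errors: cutting the chain at $J$, capping patience at $b$, and interpolating. Lemmas 1–3 control them in turn and are proved in Appendix B.

**Lemma 1 (Exact representation).** *Under Assumption 1, $z_0=1$, $0<z_n\le b^n/n!$, and $\mathcal TH_n/z_n$ is the tail of a law $\nu_n$ on $[0,b]$. For every $\mu>0$, the queue with patience $\min\{y,b\}$ has the unique stationary law*

$$\pi^b(\mu)=\sum_{n\ge0}v_n(\mu)\,\nu_n.$$

*In that queue, $\min\{W,b\}$ has tail $H^b:=\sum_n\mu^nH_n/Z(\mu)$, and $\xi$ has tail $Q^b:=\mathcal TH^b$.*

**Lemma 2 (Capping patience).** *Under Assumption 1, the chain (2) has a unique stationary law for each $\mu\in I$. The stationary tails $Q$ of $\xi$ and $H$ of $W$ satisfy, for all $x\ge0$ and $b>0$,*

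$$Q(x)\le H(x)\le e^{-\theta[x-x_0]_+},\qquad 0\le H-H^b\le H(b),\qquad 0\le Q-Q^b\le H(b).$$

**Lemma 3 (Dependence on the rate).** *Let $1\le J\le\infty$ and $\phi=\sum_{n<J}v_n^Jc_n$, where $|c_n|\le C$ on $I$.*

*(i) The function $m$ is nondecreasing and $0\le m(\mu)\le e\mu b$. If every $c_n$ is $\zeta$-Lipschitz, then $\phi$ is $(\zeta+2eCb)$-Lipschitz.*

*(ii) If every $c_n$ is twice continuously differentiable with $\mu|c_n'|\le C$ and $\mu^2|c_n''|\le C$, then $|\phi''|\le4C\omega'/\mu_{\min}$.*

The last ingredient is the reduction in the proof of Theorem 1 of Li and Mehrotra (2023a). We include it together with attainment of the optimum.

**Lemma 4.** *If the $\phi_{k,l}$ are continuous and $|\phi_{k,l}-\Phi_{k,l}|\le\gamma$ on $I$, then $(\mathrm P_\gamma)$ has an optimal solution, and each optimal solution is $2\gamma$-optimal for (P).*

*Proof.* The linear program $\min\{\mathbf p^{\mathsf T}\mathbf w:\mathbf w\ge\mathbf a,\ \mathbf M\mathbf w\le\mathbf d\}$ has a finite value at $\mathbf a=\Phi(\boldsymbol\mu^*)$. By duality, its value is finite, attained and continuous on the closed polyhedron of vectors $\mathbf a$ for which it is feasible.

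The pair $(\boldsymbol\mu^*,\mathbf w^*)$ is feasible for $(\mathrm P_\gamma)$. Hence the feasible rates form a nonempty compact set, and the optimum is attained with value at most $\mathbf p^{\mathsf T}\mathbf w^*$. Every feasible pair satisfies $\Phi_{k,l}(\mu_k)\le w_{k,l}+2\gamma$. ∎

*Proof of Theorem 1.* (i) Since $Z\ge1$ and $J\ge\Lambda$, Lemma 1 gives

$$\sum_{n\ge J}v_n(\mu)\le\sum_{n\ge J}\frac{\Lambda^n}{n!}\le\Big(\frac{\Lambda}{J}\Big)^J\sum_{n\ge0}\frac{J^n}{n!}=\Big(\frac{e\Lambda}{J}\Big)^J. \tag{8}$$

The vector $v^J$ is $v$ conditioned on $\{n<J\}$. Therefore

$$\Big|\phi(\mu)-\int g\,d\pi^b(\mu)\Big|\le2C(e\Lambda/J)^J\le\varepsilon/8.$$

For bounded patience, $\pi^b=\pi$. Otherwise, (1), Lemma 2 and (7) give

$$\Big|\int g\,d\pi-\int g\,d\pi^b\Big|\le V^0H(b)+|\beta|\Big(bH(b)+\int_b^\infty H\Big)\le\varepsilon/8.$$

Thus $|\phi-\Phi|\le\varepsilon/4$ on $I$. The function $\phi$ is continuous by dominated convergence, so Lemma 4 applies with $\gamma=\varepsilon/2$.

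If $J\ge e^2\Lambda$, then $(e\Lambda/J)^J\le e^{-J}$, which gives the explicit bound on $J$. For bounded patience, $\Lambda$ and $C$ are fixed, and the defining inequality reads $J\log(J/(e\Lambda))\ge\ell_\varepsilon+\log(16C)$. Its least solution is $(1+o(1))\ell_\varepsilon/\log\ell_\varepsilon$. For unbounded patience, $b$, $\Lambda$ and $C$ are $O(\ell_\varepsilon)$.

(ii) The error of linear interpolation on $[\alpha,\alpha']$ is at most $\frac{\alpha'-\alpha}{4}\int_\alpha^{\alpha'}|\phi''|$. By Lemma 3(ii), this is at most the left side of (6). On the final intervals the interpolant is therefore within $\varepsilon/2$ of $\Phi$, and Lemma 4 applies.

It remains to count the bisections. The function $\omega$ is increasing, and its total increase on $I$ is at most $1+e\Lambda$. Put $B=4C(1+e\Lambda)\mu_{\max}/(\mu_{\min}\varepsilon)$. Intervals at depth $j$ have length at most $2^{-j}\mu_{\max}$, so at most $\min\{2^j,2^{-j}B\}$ of them satisfy (6). The sum over $j\ge0$ is at most $4\sqrt B$. The procedure therefore stops with at most $2+4\sqrt B$ knots. ∎

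**Remark 1 (Comparison with Li and Mehrotra 2023a).** Their Assumptions 1 and 2 imply ours. In particular, their performance functions have bounded variation in $\xi$ and are continuous in $\mu$ under the supremum norm, so they are bounded by compactness of $I$. Theorem 1(i) thus applies whenever their Theorem 1 or Theorem 4 does.

Our Assumption 3 is stronger than their Lipschitz condition in $\mu$, although all their examples satisfy it. Under their conditions alone, Lemma 3(i) gives $O(1/\varepsilon)$ equally spaced knots, still with a single small chain.

## 5. Computational Complexity and Lower Bounds

### 5.1. Total Computational Cost

Theorem 1 treats the integrals in (4) and (5) as exact. We now charge for approximating them.

An *operation* is an arithmetic operation, square root or comparison on real numbers, or an *evaluation* of a distribution function or a performance function ($f$ or $g$) at one point. Constants describing the instance are regarded as given. These include $x_0$, bounds on variations and on the renewal function, and any breakpoints.

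A function on $\mathbb R_+$ is *piecewise analytic* if finitely many breakpoints divide $(0,\infty)$ into open intervals with the following property. For some $\varrho>0$, its restriction to each interval extends to a bounded analytic function on the complex $\varrho$-neighborhood of that interval. Examples are the distribution functions of phase-type, uniform, triangular and finitely supported laws, and their truncations.

**Theorem 2 (Cost of an $\varepsilon$-optimal solution).** *Fix an instance of (P) satisfying Assumptions 1 and 2.*

*(i) Suppose every measure is a sojourn measure or equals $\pm\mu$. Then an $\varepsilon$-optimal solution can be computed deterministically in $O(\varepsilon^{-1}\ell_\varepsilon^7)$ operations. If also patience is bounded and every $f$ is eventually constant, only $O(1/\varepsilon)$ evaluations are needed.*

*(ii) Suppose the measures are as in the first sentence of (i), and all $A_k$, $G_k$ and $f^0$ are piecewise analytic. Then $\ell_\varepsilon^{O(1)}$ operations suffice. The exponent depends on $K$, $L$ and the number of breakpoints.*

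*(iii) Suppose instead that patience is bounded, each $A_k$ has a bounded density, and each $g$ has uniformly bounded variation in $\xi\in[0,b]$ and is uniformly Lipschitz in $\mu$. Then a piecewise linear program whose optimal solutions are $\varepsilon$-optimal can be constructed in $O(\varepsilon^{-2}\ell_\varepsilon)$ operations. Under Assumption 3, $O(\varepsilon^{-3/2}\ell_\varepsilon)$ operations suffice.*

The proof is in Appendix B.4. Parts (i) and (ii) include solving the nonconvex program globally. Part (iii) covers the general performance functions in Theorem 4 of Li and Mehrotra (2023a). It counts only the construction of the program, the stage at which their algorithm forms order $\varepsilon^{-3}$ transition probabilities.

### 5.2. Lower Bounds

A *$J$-state scheme* approximates $\pi(\mu)$ by $\sum_{j=1}^J\alpha_j(\mu)\tilde\nu_j$, where the laws $\tilde\nu_j$ do not depend on $\mu$ and the $\alpha_j$ are arbitrary real functions. Our approximation is such a scheme. So is that of Li and Mehrotra (2023a), in which the $\tilde\nu_j$ are point masses.

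**Theorem 3 (Lower bounds).**

*(i) Let arrivals be Poisson with rate $\mu_{\min}$ and let patience equal $1$. Any $J$-state scheme whose tail is uniformly within $\varepsilon$ of that of $\pi(\mu)$ for all $\mu\in I$ has $J\ge(1-o(1))\ell_\varepsilon/\log\ell_\varepsilon$.*

*(ii) For every queue with bounded patience, a piecewise linear function within $\varepsilon$ of the mean offered sojourn time on $I$ has $\Omega(\varepsilon^{-1/2})$ knots.*

*(iii) Consider minimizing $\mathbb P(W>1)$ for one queue with unit-rate Poisson arrivals. Suppose a deterministic algorithm accesses $G$ by possibly adaptive evaluations and returns an $\varepsilon$-optimal solution for every $G$ with $G(1)=1$. Then it makes $\Omega(1/\varepsilon)$ evaluations in the worst case.*

The proof is in Appendix B.5. Parts (i) and (ii) concern uniform approximation, on which both algorithms rest. Part (iii) concerns the optimization problem itself and matches the evaluation count in Theorem 2(i).

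## 6. Concluding Remarks

Under bounded patience, the service rate enters the stationary law of a GI/MI/1+GI$_S$ queue only through the weights $z_n\mu^n$. One computation therefore serves all candidate allocations, and the factorial decay of $z_n$ keeps the number of states small.

The complexity results have two limitations. They count exact real-number operations and do not analyze rounding. They also hold the number of queues fixed, so they do not give a global optimization method that is polynomial in $K$. With hundreds of queues, one would pass the piecewise linear program of Theorem 1(ii) to an integer programming solver. We have not carried out numerical experiments.

## Appendix A. Preliminaries

This appendix uses Lemma 1, whose proof in Appendix B.1 relies only on Section 2.

### A.1. A Dual Process

Fix $\mu\in I$ and $b>0$. Let $Y$ start at $x\in[0,b)$ and decrease at unit speed. At the epochs of a Poisson process of rate $\mu$, it jumps from its current position $c$ by an independent copy of $D_c$. Let $\tau$ be the first time at which $Y\in\{0\}\cup[b,\infty]$.

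Before $\tau$, the path consists of descents starting at points $Y_{(i)}\in(0,b)$. A descent reaches a level $c\le Y_{(i)}$ with conditional probability $e^{-\mu(Y_{(i)}-c)}$. The expected occupation measure before $\tau$ therefore has density

$$\Gamma_x(c)=\mathbb E_x\sum_i e^{-\mu(Y_{(i)}-c)}\mathbf 1\{Y_{(i)}\ge c\}.$$

From this formula,

$$\Gamma_x(0)=\mathbb P_x(\tau<\infty,\,Y_\tau=0)\le1,\qquad \Gamma_x(c)\le e^{\mu(c-c')}\Gamma_x(c')\quad(0\le c'\le c). \tag{9}$$

In particular, $\mathbb E_x\tau\le be^{\mu b}<\infty$.

Let $u$ be bounded and Borel on $[0,\infty]$ and Lipschitz on $[0,b)$, with any value at $\infty$. Put $\mathcal Lu(c)=-u'(c)+\mu\big(\mathbb Eu(c+D_c)-u(c)\big)$. Integrating along descents and compensating the jumps gives Dynkin's formula:

$$\mathbb E_xu(Y_\tau)-u(x)=\int_0^b\mathcal Lu(c)\,\Gamma_x(c)\,dc. \tag{10}$$

By Lemma 1 and (3), $\mathcal LH^b=0$ almost everywhere on $(0,b)$. Also $H^b(0)=1$ and $H^b=0$ on $[b,\infty]$. Hence

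$$H^b(x)=\mathbb P_x(Y_\tau=0),\qquad 0\le x<b. \tag{11}$$

### A.2. Cited Theorem

**Lemma 5 (special case of Theorem 1.1 in Renegar 1992).** *Consider first-order sentences over the reals of a fixed logical form, with a fixed number of variables and of polynomial inequalities. Their truth can be decided from the coefficients using a number of arithmetic operations and comparisons that is polynomial in the largest degree. The exponent depends only on the number of variables.*

### A.3. Useful Inequalities

The next lemma converts a residual into an error, with a factor that is only linear in the scale $\Lambda$.

**Lemma 6 (Stability).** *If $u$ is Lipschitz on $[0,b)$, vanishes on $[b,\infty]$, and has $u(0)=1$, then*

$$\|u-H^b\|_\infty\le8(1+\Lambda)\int_0^b|\mathcal Lu|.$$

*Proof.* By (10) and (11), it suffices to prove $\Gamma_x(c)\le e^2\max\{1,\mu b\}$ for $c<b$. For $c\le2/\mu$, this follows from (9). Otherwise put $c'=c-1/\mu>1/\mu$ and $\chi(a)=\mu\,\mathbb E\min\{D_a,b\}$. The function $\chi$ is nondecreasing.

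*Case 1: $\chi(c')\le1$.* Take $c^*=c'$ and $\psi(a)=\min\{a,c'\}$ on $[0,\infty]$. Then $\mathcal L\psi=0$ above $c'$. For $a<c'$,

$$-\mathcal L\psi(a)=1-\mu\,\mathbb E\min\{D_a,c'-a\}\ge[1-\mu(c'-a)]_+.$$

*Case 2: $\chi(c')>1$.* Take $c^*=c$ and $\psi(a)=[2b-\max\{a,c\}]_+$. Since $\psi$ is nonincreasing, capping the jumps at $b$ can only increase $\mathcal L\psi$. For $c<a<b$, this gives $-\mathcal L\psi(a)\ge\chi(a)-1\ge0$. For $a<c$, it gives

$$-\mathcal L\psi(a)\ge\mu\,\mathbb E\big[\min\{D_a,b\}-(c-a)\big]_+\ge[\chi(a)-\mu(c-a)]_+.$$

In both cases, $-\mathcal L\psi\ge0$ almost everywhere on $(0,b)$, and $-\mathcal L\psi(c^*-v)\ge1-\mu v$ for $0<v<1/\mu$. Since $\psi\ge0$, equations (10) and (9) yield

$$\|\psi\|_\infty\ge\Gamma_x(c^*)\int_0^{1/\mu}(1-\mu v)e^{-\mu v}dv=\frac{\Gamma_x(c^*)}{e\mu}.$$

In Case 1, $\Gamma_x(c)\le e\Gamma_x(c')\le e^2\mu b$. In Case 2, $\Gamma_x(c)\le2e\mu b$. ∎

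We next discretize (4). Let $r\ge2$ be a power of two and $\delta=b/r$. Divide $\mathbb R_+$ into cells $[(i-1)\delta,i\delta)$, and let $x^+$ be the right endpoint of the cell containing $x$. Put

$$\tilde t=\delta\max\{1,\lceil t/\delta\rceil\},\qquad \tilde G(x)=G(x^+),\qquad \mathcal Su(x)=\lim_{c\uparrow x^+}u(c).$$

Let $\tilde{\mathcal A}$ and $\tilde{\mathcal T}$ be the operators of Section 2.1 for $(\tilde t,\tilde G)$. Define

$$\tilde H_0=\mathbf 1_{[0,b)},\qquad \tilde Q_n=\tilde{\mathcal T}\mathcal S\tilde H_n,\qquad \tilde H_{n+1}(x)=\int_x^\infty(\mathcal S\tilde H_n-\tilde Q_n),\qquad \tilde z_n=\tilde H_n(0).$$

By (T1) and induction, the functions $\tilde Q_n$, $\mathcal S\tilde H_n$ and $\tilde H_n$ are nonincreasing and vanish on $[b,\infty)$. On $[0,b)$ they satisfy

$$0\le\tilde Q_n\le\mathcal S\tilde H_n\le\tilde H_n\le(b-x)^n/n!.$$

Set

$$u=\frac{\sum_n\mu^n\tilde H_n}{\sum_n\mu^n\tilde z_n},\qquad \hat u=\mathcal Su,\qquad q=\tilde{\mathcal T}\hat u. \tag{12}$$

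Let $R=\sum_{j\ge0}\mathbb P(S_j\le b)$. Since $A(0)<1$, this renewal function is $O(1+b)$.

**Lemma 7 (Grid approximation).** *Under Assumption 1, the following hold for all $\mu\in I$.*

*(i) The functions $\tilde H_n$ and $\tilde Q_n$ for $n<J$ can be computed with $O(r)$ evaluations and $O(Jr\log^2r)$ operations.*

*(ii) $\|u-H^b\|_\infty\le32(1+\Lambda)\Lambda R/r$ and $\|\hat u-u\|_\infty\le\Lambda/r$.*

*(iii) If $A$ has a density bounded by $a'$, then $\|q-Q^b\|_\infty\le\|u-H^b\|_\infty+3a'Rb/r$.*

*(iv) For $J\ge\Lambda$, restricting both sums in (12) to $n<J$ changes $\hat u$ and $q$ by at most $(e\Lambda/J)^J$.*

*Proof.* (i) Suppose a step function takes the value $F_i$ on cell $i$ and vanishes for $i>r$. By (T2), its image under $\tilde{\mathcal T}$ has cell values

$$X_i=\sum_{j=1}^{r-i}\mathbb P(\tilde t=j\delta)\big[G((i+j)\delta)X_{i+j}+\bar G((i+j)\delta)F_{i+j}\big].$$

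Solve the upper half of this triangular system recursively. Add its contribution to the lower half by one fast Fourier convolution, and then solve the lower half recursively. The cost is $O(r\log^2r)$. Integration costs $O(r)$, and the same values of $A$ and $G$ serve for every $n$.

(ii) We have $u(0)=1$, $0\le q\le\hat u\le u\le1$, and $u'=-\mu(\hat u-q)$ almost everywhere on $(0,b)$. Hence $\|\hat u-u\|_\infty\le\mu\delta$. Monotonicity gives $\|\hat u-u\|_1\le\delta$. Moreover,

$$\mathcal Lu=\mu(\hat u-u-\Delta),\qquad \Delta:=q-\mathcal Tu.$$

Put $\rho=\tilde Gq+(1-\tilde G)\hat u$. This function takes values in $[0,1]$ and vanishes on $[b,\infty)$. It is nonincreasing, because $q\le\hat u$ are both nonincreasing and $\tilde G$ is nondecreasing. By (T2), $q=\tilde{\mathcal A}\rho$ and $\mathcal Tu=\mathcal A(G\,\mathcal Tu+\bar Gu)$. Subtracting gives

$$\Delta=\mathcal A(G\Delta)+F,\qquad F=(\tilde{\mathcal A}-\mathcal A)\rho+\mathcal A\big[(\tilde G-G)(q-\hat u)+\bar G(\hat u-u)\big].$$

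Since $t\le\tilde t\le t+\delta$, we have $|F|\le\mathcal AF_0$, where

$$F_0=\big(\rho-\rho(\cdot+\delta)\big)+(\tilde G-G)\mathbf 1_{[0,b)}+(u-\hat u).$$

Each of these three terms is nonnegative, vanishes on $[b,\infty)$, and has integral at most $\delta$. Thus $\|F\|_1\le3\delta$.

Both $\Delta$ and $F$ are bounded and vanish on $[b,\infty)$. Iterating $|\Delta|\le\mathcal A|\Delta|+|F|$ gives

$$|\Delta(x)|\le\sum_{j\ge0}\mathbb E\big[|F(x+S_j)|\,\mathbf 1\{S_j\le b\}\big]. \tag{13}$$

Therefore $\|\Delta\|_1\le3R\delta$ and $\int_0^b|\mathcal Lu|\le\mu\delta(1+3R)\le4\Lambda R/r$. Apply Lemma 6.

(iii) Here $\|F\|_\infty\le a'\|F_0\|_1\le3a'\delta$, so (13) gives $\|\Delta\|_\infty\le3a'R\delta$. Now use $q-Q^b=\Delta+\mathcal T(u-H^b)$.

(iv) Both $\hat u$ and $q$ are mixtures of $[0,1]$-valued functions, with weights proportional to $\tilde z_n\mu^n$. Since $\tilde z_0=1$ and $\tilde z_n\le b^n/n!$, the bound (8) applies. ∎

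## Appendix B. Proof of Theorems and Lemmas

### B.1. Proof of Lemma 1

By (T1) and induction, each $H_n$ is nonnegative, nonincreasing, right-continuous and zero on $[b,\infty)$, and $0\le h_n\le H_n$. Hence $H_n(x)\le(b-x)^n/n!$ for $x<b$.

Choose $c\in(0,b)$ with $\mathbb P(t\ge c)>0$. For $x\in[b-c,b)$, the inequality $D_x\ge t_1$ gives $h_n(x)\ge\mathbb P(t\ge c)H_n(x)$. By induction, $H_n>0$ on $[0,b)$, so $z_n>0$. By (T1), $\mathcal TH_n/z_n$ is the tail of a law on $[0,b]$.

Replacing $y$ by $\min\{y,b\}$ leaves $D_x$ unchanged if $x+D_x<b$, and makes it infinite otherwise. By Proposition 1, a tail $Q$ is therefore stationary for the capped queue if and only if

$$Q=\mathcal T(H\mathbf 1_{[0,b)}), \tag{14}$$

where $H$ solves (3).

*Existence.* The series $U=\sum_n\mu^nH_n$ converges uniformly, and $U(0)=Z(\mu)$. Summing (4) gives

$$U(x)=1+\mu\int_x^b(U-\mathcal TU),\qquad 0\le x<b.$$

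Thus $H^b=U/Z$ and $Q^b=\mathcal TH^b$ satisfy (3) on $[0,b)$. The solution $H$ of (3) associated with $Q^b$ consequently has $H\mathbf 1_{[0,b)}=H^b$, and (14) holds. Finally, $Q^b=\sum_nv_n\,\mathcal TH_n/z_n$, which is the stated mixture.

*Uniqueness.* Let $(Q,H)$ satisfy (3) and (14), and put $\Delta=H\mathbf 1_{[0,b)}-H(b)U$. Then $\Delta(x)=\mu\int_x^b(\Delta-\mathcal T\Delta)$ for $x<b$. The bounded function $\Delta^*(x)=\sup_{c\ge x}|\Delta(c)|$ satisfies $\Delta^*(x)\le2\mu\int_x^b\Delta^*$, so it vanishes by Gronwall's inequality. The condition $H(0)=1$ gives $H(b)=1/Z(\mu)$. Hence $Q=Q^b$. ∎

For Poisson arrivals of rate $\lambda$, thinning gives

$$\mathcal Tu(x)=\int_x^\infty u(c)\,\lambda\bar G(c)\exp\Big(-\lambda\int_x^c\bar G\Big)dc,$$

so $(\mathcal Tu)'=-\lambda\bar G(u-\mathcal Tu)$ almost everywhere. It follows that $h_0'=\lambda\bar Gh_0$ with $h_0(b-)=1$. For $n\ge1$, $h_n'=\lambda\bar Gh_n-h_{n-1}$ with $h_n(b-)=0$. Therefore

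$$h_n(x)=\frac{(b-x)^n}{n!}\exp\Big(-\lambda\int_x^b\bar G\Big),\qquad 0\le x<b. \tag{15}$$

Summing over $n$ recovers the classical form of the density for Poisson arrivals, proportional to $\exp(\lambda\int_0^x\bar G-\mu x)$ on $[0,b)$.

### B.2. Proof of Lemma 2

For $x\ge x_0$,

$$\mathbb Ee^{-\theta D_x}\le\sum_{j\ge1}\mathbb E\big[e^{-\theta S_j}\mathbf 1\{y_j>x_0\}\big]=\bar G(x_0)\frac{\hat a}{1-\hat a}\le\frac12.$$

Let $\psi(x)=e^{-\theta[x-x_0]_+}$. Below $x_0$ we have $\mathcal L\psi=\mu(\mathcal T\psi-1)\le0$. Above $x_0$ we have $\mathcal L\psi\le(\theta-\mu/2)\psi\le0$. Equations (10) and (11) give $H^b\le\psi$ for every $b$.

By (11), $H^b$ increases with $b$. Its limit $H^\infty$ is nonincreasing and at most $\psi$. Dominated convergence gives

$$H^\infty(x)=1-\mu\int_0^x(H^\infty-\mathcal TH^\infty).$$

Thus $H^\infty$ is continuous. By (T1) and Proposition 1, $\mathcal TH^\infty$ is the tail of a stationary law.

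Now take any stationary law, with tails $Q\le H$. Proposition 1 gives $\mathcal LH=0$ almost everywhere. For $x<b$, equations (10) and (11) give

$$H(x)-H^b(x)=\mathbb E_x\big[H(Y_\tau)\mathbf 1\{Y_\tau\ge b\}\big]\in[0,H(b)].$$

The same bounds hold for $x\ge b$, where $H^b(x)=0$. Applying $\mathcal T$ gives the bounds on $Q-Q^b$. Letting $b\to\infty$ shows that $H=H^\infty$, which proves uniqueness and the tail bound. ∎

### B.3. Proof of Lemma 3

Let $\sigma^2$ be the variance of the distribution $v^J(\mu)$. Direct differentiation gives

$$\mu m'=\sigma^2,\qquad \mu(v^J_n)'=(n-m)v_n^J,\qquad \mu^2(v^J_n)''=\big[(n-m)^2-(n-m)-\sigma^2\big]v_n^J.$$

When $J=\infty$, the bound $z_n\le b^n/n!$ justifies termwise differentiation.

(i) We have $m'\ge0$. By Jensen's inequality,

$$e^{m(\mu)}\le\sum_ne^nv_n^J(\mu)=\frac{Z_J(e\mu)}{Z_J(\mu)}\le e^{e\mu b}.$$

Hence $m(\mu)\le e\mu b$ and $\sum_n|(v_n^J)'|\le2m/\mu\le2eb$. The Lipschitz bound follows.

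(ii) We have $\sum_n\mu|(v_n^J)'|\le\sigma$ and $\sum_n\mu^2|(v_n^J)''|\le2\sigma^2+\sigma$. The product rule gives

$$\mu^2|\phi''|\le C(2\sigma^2+3\sigma+1)\le4C(1+\sigma^2).$$

Thus $|\phi''|\le4C(\mu^{-2}+m'/\mu)\le4C\omega'/\mu_{\min}$. ∎

### B.4. Proof of Theorem 2

For parts (i) and (ii), we compute a rational function $\phi$ for each measure. It has degree $O(\ell_\varepsilon)$ and a positive denominator on $I$, and it satisfies

$$\sup_{\mu\in I}|\phi(\mu)-\Phi(\mu)|\le\varepsilon/8. \tag{16}$$

We then optimize. The measures $\pm\mu$ need no approximation. Throughout, $\varepsilon$ is sufficiently small.

**Step 1. A rational approximation with exact coefficients.** Choose $b=\Theta(\ell_\varepsilon)$ with $e^{-\theta(b-x_0)}\le\varepsilon^2$. Choose $J=\Theta(\ell_\varepsilon)$ with $(e\Lambda/J)^J\le\varepsilon^2$. On $[0,b]$, both $|f|$ and the variation of $f$ are $O(b)$.

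The mean of $f$ under the law with tail $\sum_{n<J}\mu^nH_n/Z_J(\mu)$ is

$$\phi^\circ(\mu)=\frac{f(b)+\sum_{n=1}^{J-1}\mu^n\int_0^bf\,h_{n-1}}{1+\sum_{n=1}^{J-1}\mu^n\int_0^bh_{n-1}}. \tag{17}$$

By (8) and Lemma 2, this tail is within $2\varepsilon^2$ of the tail of $\min\{W,b\}$. Lemma 2 also gives

$$|\mathbb Ef(W)-\mathbb Ef(\min\{W,b\})|\le\big(V(f^0)+|\beta|/\theta\big)\varepsilon^2.$$

By (1), $\sup_I|\phi^\circ-\Phi|=O(b\varepsilon^2)=o(\varepsilon)$. Lemma 3(i), applied with constant $c_n$, shows that $\phi^\circ$ is $O(b^2)$-Lipschitz. Hence

$$|\Phi(\mu)-\Phi(\mu')|=o(\varepsilon)\quad\text{uniformly over }\mu,\mu'\in I\text{ with }|\mu-\mu'|\le\varepsilon^2. \tag{18}$$

**Step 2. Coefficients for arbitrary distributions.** Let $\phi(\mu)$ be the mean of $f$ under the law with tail

$$\sum_{n<J}\mu^n\mathcal S\tilde H_n\Big/\sum_{n<J}\mu^n\tilde z_n.$$

This law is supported on $\{0,\delta,\dots,b\}$. Thus $\phi$ is rational of degree less than $J$, and its coefficients follow from the $\tilde H_n$ in $O(Jr)$ operations.

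By Lemma 7(ii) and (iv), inequality (1), and Step 1, its error is $O(b^4/r)+o(\varepsilon)$. A choice $r=O(b^4/\varepsilon)$ gives (16). By Lemma 7(i), the cost is $O(Jr\log^2r)=O(\varepsilon^{-1}\ell_\varepsilon^7)$.

Suppose patience is bounded and $f$ is eventually constant. Then we may instead fix $b$ such that $G(b)=1$ and $f$ is constant on $[b,\infty)$. Capping causes no error, so $r=O(1/\varepsilon)$ suffices, and there are $O(r)$ evaluations.

**Step 3. Coefficients for piecewise analytic data.** Take a common $\varrho$ for $A$, $G$ and $f^0$, and take $b$ in Step 1 to be a multiple of $\varrho/2$. Cut $[0,b]$ at these multiples and at all breakpoints. Let $d=\lceil\ell_\varepsilon^2\rceil$. On each resulting interval, interpolate $A$, $G$ and $f^0$ at $d+1$ distinct interior points.

Cauchy's estimate bounds their derivatives of order $d+1$ by $O((d+1)!\,\varrho^{-d-1})$. The interpolation errors are therefore $O(2^{-d})$. By Rolle's theorem, the derivative of each interpolant interpolates the true derivative at $d$ points, so its error is $O(d2^{-d})$.

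Let $\check A$, $\check G$ and $\check f^0$ be the right-continuous interpolants, with $\check A=0$ on the negative axis. The signed measure $d\check A$, including its atoms, differs from $dA$ on $[0,b)$ by $O(bd2^{-d})$ in total variation. All these errors are thus at most some $\eta=e^{-\Omega(\ell_\varepsilon^2)}$.

We work in $L^\infty[0,b)$, extending functions by zero. This suffices because (17) involves only integrals of the $h_n$. Conditioning on the first index $j$ that qualifies in the definition of $D_x$ gives

$$\mathcal T=\sum_{j\ge0}(\mathcal AG)^j\mathcal A\bar G,$$

where $G$ and $\bar G$ act by multiplication. The terms with $j\ge d$ sum to an operator of norm at most $\mathbb P(S_d<b)\le e^{\theta b}\hat a^d$.

Let $\check{\mathcal T}$ be the sum of the first $d$ terms, formed with $\check A$ and $\check G$. Each term is a product of at most $2d$ contractions, each perturbed by at most $\eta$. Hence

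$$\|\check{\mathcal T}-\mathcal T\|\le e^{\theta b}\hat a^d+d\big((1+\eta)^{2d}-1\big)=e^{-\Omega(\ell_\varepsilon^2)}.$$

Run (4) with $\check{\mathcal T}$. Insert the result, together with $\beta x+\check f^0$, in (17), and call the resulting function $\phi$. Each step of either recursion has norm at most $3b$. The errors in the numerator and denominator, including the powers of $\mu$, are therefore at most

$$e^{O(J\log b)}\,e^{-\Omega(\ell_\varepsilon^2)}=e^{-\Omega(\ell_\varepsilon^2)}.$$

The exact denominator is at least one and $|\phi^\circ|=O(b)$, so (16) holds.

It remains to count operations. Let $\Sigma$ consist of $\varrho/2$ and the positive breakpoints. Let $\Sigma^*$ be the set of sums of elements of $\Sigma$ that do not exceed $b$, allowing repetitions and the empty sum. Put

$$\mathcal B=\{a-a':a,a'\in\Sigma^*\}\cap[0,b].$$

Then $|\mathcal B|=O(b^{2|\Sigma|})$. If an element of $\Sigma^*$ is subtracted from an element of $\mathcal B$ and the result is nonnegative, the result lies in $\mathcal B$.

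Consequently, piecewise polynomials with breakpoints in $\mathcal B$ are preserved by the map $u\mapsto\int u(\cdot+t)\,d\check A(t)$, by multiplication by $\check G$, and by integration. Each of these raises the degree by at most $d$, and is performed exactly with a number of operations polynomial in the degree and in $|\mathcal B|$. There are $O(Jd)$ such steps, so all degrees are $O(Jd^2)$. The total cost is $\ell_\varepsilon^{O(1)}$.

**Step 4. Optimization.** By (16) and Lemma 4, problem $(\mathrm P_{\varepsilon/8})$ has an optimal solution, with value at most $\mathbf p^{\mathsf T}\mathbf w^*$.

Consider the statement that some optimal solution has its rates in a given closed box. After clearing the positive denominators, this is a first-order sentence of fixed form and degree $O(\ell_\varepsilon)$. By Lemma 5, it can be decided in $\ell_\varepsilon^{O(1)}$ operations. Bisection with $O(K\ell_\varepsilon)$ such tests yields $\hat{\boldsymbol\mu}\in I^K$ with $\|\hat{\boldsymbol\mu}-\boldsymbol\mu'\|_\infty\le\varepsilon^2$ for some optimal solution $(\boldsymbol\mu',\mathbf w')$.

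By (16) and (18),

$$\phi_{k,l}(\hat\mu_k)\le\phi_{k,l}(\mu_k')+\varepsilon/4+o(\varepsilon)\le w'_{k,l}+\varepsilon/2.$$

Fix $\boldsymbol\mu=\hat{\boldsymbol\mu}$ in $(\mathrm P_{\varepsilon/2})$. The remaining linear program has fixed size and is feasible. It is bounded, as in the proof of Lemma 4. An optimal solution $\hat{\mathbf w}$ satisfies

$$\mathbf p^{\mathsf T}\hat{\mathbf w}\le\mathbf p^{\mathsf T}\mathbf w'\le\mathbf p^{\mathsf T}\mathbf w^*,\qquad \mathbf M\hat{\mathbf w}\le\mathbf d,\qquad \Phi_{k,l}(\hat\mu_k)\le\hat w_{k,l}+\varepsilon.$$

This proves parts (i) and (ii).

**Step 5. General performance functions.** Under the hypotheses of part (iii), fix $b$ with $G(b)=1$. Consider the law on the grid with tail

$$\sum_{n<J}\mu^n\tilde Q_n\Big/\sum_{n<J}\mu^n\tilde z_n.$$

By Lemma 7 and (1), suitable $J=O(\ell_\varepsilon)$ and $r=O(1/\varepsilon)$ put the mean of $g$ under this law within $\varepsilon/4$ of $\Phi(\mu)$, for every $\mu\in I$. The precomputation costs $O(\varepsilon^{-1}\ell_\varepsilon^3)$, and each knot then costs $O(Jr)$.

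By Lemma 1 and Lemma 3 with $J=\infty$, the function $\Phi$ is Lipschitz. Under Assumption 3 it has a bounded second derivative. Thus $O(1/\varepsilon)$ equally spaced knots, or $O(\varepsilon^{-1/2})$ under Assumption 3, give an interpolant within $\varepsilon/2$ of $\Phi$. Lemma 4 completes the proof. ∎

### B.5. Proof of Theorem 3

(i) Put $\lambda=\mu_{\min}$, $|I|=\mu_{\max}-\mu_{\min}$ and $n=J+1$. By (15) with $b=1$, and the formula for $(\mathcal Tu)'$ preceding it, $\pi(\mu)$ has density $\lambda e^{(\mu-\lambda)(1-x)}/Z(\mu)$ on $(0,1]$.

For $0\le i,j\le J$, let $\mu^{(i)}=\lambda+i|I|/n$ and $E_j=(1-(j+1)/n,\ 1-j/n]$. Integrating the density and using $Z(\mu)\le e^\mu$ gives

$$\pi(\mu^{(i)})(E_j)=\kappa_i\,\rho_i^{\,j},\qquad \rho_i=e^{i|I|/n^2},\qquad \kappa_i\ge\lambda e^{-\mu_{\max}}/n.$$

The scheme has only $J$ laws. Hence there is a vector $(a_0,\dots,a_J)$ with $\sum_j|a_j|=1$ such that $\sum_ja_j\tilde\nu(E_j)=0$ for each of its laws $\tilde\nu$. The scheme approximates each $\pi(\mu)(E_j)$ within $2\varepsilon$. The polynomial $P(X)=\sum_ja_jX^j$ therefore satisfies

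$$|P(\rho_i)|\le2\varepsilon ne^{\mu_{\max}}/\lambda,\qquad 0\le i\le J.$$

Express $P$ by Lagrange interpolation at the $\rho_i$. The sum of the absolute values of the coefficients is submultiplicative. Also $1+\rho_i\le2e^{|I|}$ and $|\rho_i-\rho_{i'}|\ge|i-i'|\,|I|/n^2$. Hence

$$1\le\frac{2\varepsilon ne^{\mu_{\max}}}{\lambda}\Big(\frac{2e^{|I|}n^2}{|I|}\Big)^J\sum_{i=0}^J\frac1{i!\,(J-i)!}=\frac{2\varepsilon ne^{\mu_{\max}}}{\lambda\,J!}\Big(\frac{4e^{|I|}n^2}{|I|}\Big)^J.$$

Since $J!\ge(J/e)^J$, we obtain $\ell_\varepsilon\le J\log J+O(J)$. This implies $J\ge(1-o(1))\ell_\varepsilon/\log\ell_\varepsilon$.

(ii) By Lemma 1, the mean offered sojourn time is

$$\Phi(\mu)=\frac1\mu+\sum_nv_n(\mu)\int\xi\,\nu_n(d\xi).$$

This function is real analytic on $(0,\infty)$ and unbounded as $\mu\downarrow0$, so it is not affine on $I$. Thus $|\Phi''|\ge c>0$ on some subinterval of $I$ of length $a>0$.

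A piecewise linear function with $N$ knots is affine on a part of this subinterval of length $a/(N+1)$. Comparing second differences at the endpoints and midpoint of that part gives

$$c\Big(\frac{a}{2(N+1)}\Big)^2\le4\varepsilon.$$

Hence $N=\Omega(\varepsilon^{-1/2})$.

(iii) The instance is $\min\{w:\Phi(\mu)\le w,\ \mu\in I\}$ with $\Phi(\mu)=\mathbb P(W>1)$. By Appendix B.1 and (15) with $b=1$, we have $\Phi=1/Z$, where

$$Z(\mu)=1+\mu\int_0^1\exp\Big(\mu(1-x)-\int_x^1\bar G\Big)dx.$$

The optimal value is $w^*=1/Z(\mu_{\max})$. Every $\varepsilon$-optimal solution has $w\in[w^*-\varepsilon,w^*]$.

Run the algorithm on $G_0(x)=\min\{x,1\}$, and suppose it makes $N$ evaluations. The evaluation points cut $[1/2,1)$ into at most $N+1$ intervals $[a,a')$. Let $G_1$ equal $a$ on each such interval and agree with $G_0$ elsewhere. Then $G_1$ is a distribution function with $G_1(1)=1$, and the algorithm returns the same output on $G_0$ and $G_1$.

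We have $G_1\le G_0$. By the Cauchy–Schwarz inequality,

$$\int_{1/2}^1(G_0-G_1)=\frac12\sum(a'-a)^2\ge\frac1{8(N+1)}.$$

Let $Z^{(0)}$ and $Z^{(1)}$ be the corresponding values of $Z$ at $\mu=\mu_{\max}$. The integrands are ordered, and their exponents are at least $-1$. Restricting their difference to $x\le1/2$ gives

$$Z^{(0)}-Z^{(1)}\ge\frac{\mu}{16e(N+1)}.$$

Both values are at most $e^\mu$, and the two optimal values must differ by at most $\varepsilon$. Therefore

$$\varepsilon\ge\frac1{Z^{(1)}}-\frac1{Z^{(0)}}\ge\frac{\mu\,e^{-2\mu-1}}{16(N+1)},$$

so $N=\Omega(1/\varepsilon)$. ∎
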